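# Under Logarithmic Strong Mixing, Multidimensional Empirical Processes Have the $L^2$ Limit Laws of a Single Random Walk

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a strictly stationary sequence $\{\mathbf X_i\}$ of random vectors in $E^p=[0,1]^p$ with distribution function $F$. Write $F_n$ for the empirical distribution function of $\mathbf X_1,\dots,\mathbf X_n$, and put $W_n=n^{1/2}(F_n-F)$. Dependence is measured by the strong mixing coefficient

$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(\mathbf X_i,\,i\le0),\ B\in\sigma(\mathbf X_i,\,i\ge n)\}.\tag{1}$$

For uniform marginals, Yoshihara [19] showed that $W_n$ has a Gaussian limit in the Skorokhod space $D^p[0,1]$ if $\alpha(n)=O(n^{-a})$, with $a>5/2$ for $p=1$ and $a>3p/2$ for $p\ge2$. Rio [18] lowered the requirement to $a>1$ in every dimension, and Bücher [3] did the same for the sequential process. For recent work on classes of functions, see [5].

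When $\sum\alpha(n)$ diverges, neither the norming $n^{1/2}$ nor a Gaussian limit can be expected. Sums of bounded variables may then have stable limits, or different limits along different subsequences (Davydov [4], Bradley [1]). It is known that a limit of the whole sequence of normed sums must be stable [12, Theorem 18.1.1], and there are criteria for normal convergence in terms of the sums themselves [6, 15]. These results compare a sum with independent blocks whose law changes with $n$. They leave open how the behaviours at widely separated sample sizes are related.

For independent observations that relation is rigid, because one distribution governs all $n$. For instance, if the sums are of order $n^{1/2}$ along one subsequence, the central limit theorem holds. Central limit theorems that need only a size or moment condition of this kind are known under Gordin's $L^1$ condition (see [8]), under Ibragimov's condition $\sum\rho(2^k)<\infty$ on the maximal correlations [11], and for certain Markov chains (Peligrad [17]). The idea of replacing a stationary sequence by one independent sequence appears in O'Brien [16] for maxima. Jakubowski [13] developed it for sums, in connection with stable limits.

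We show that for empirical processes in $L^2$ such a replacement is always possible as soon as

$$\sum_{n\ge1}\alpha(n)/n<\infty .\tag{2}$$

This holds, for example, if $\alpha(n)=O((\log n)^{-1-\varepsilon})$. One random walk then reproduces every limit law, Gaussian or not, along every subsequence, for every centering and every scalar norming that tends to infinity (Theorem 1). The same is true of sums in a Hilbert space with a finite moment of some positive order (Theorem 2). Condition (2) does not involve $p$, and no weaker monotone rate suffices (Theorem 3).

## 2. Limit Laws of Empirical Processes

Let $H$ be a separable real Hilbert space. A *random walk* is a sequence of partial sums of independent, identically distributed elements of $H$.

We say that $\{S_n\}$ and $\{\tilde S_n\}$ *have the same limit laws* if the following holds for all integers $n_j\to\infty$, all numbers $a_j\to\infty$ and all $b_j\in H$. Of the two sequences

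$$a_j^{-1}(S_{n_j}-b_j),\qquad a_j^{-1}(\tilde S_{n_j}-b_j),\tag{3}$$

one is bounded in probability if and only if the other is, and one converges in law if and only if the other does, to the same limit.

**Theorem 1.** *Suppose that $\{\mathbf X_i\}$ satisfies (2), and let $\mu$ be a finite Borel measure on $E^p$. Then there is a random walk in $L^2(\mu)$ that has the same limit laws as $n(F_n-F)$.*

A measure $\mu$ with finite support gives finite dimensional distributions, and $\mu=dF$ gives the Cramér–von Mises statistic. If $\mu=(dt+\delta_1)^{\otimes p}$, then $D^p[0,1]$ embeds continuously and injectively in $L^2(\mu)$. So for normed empirical processes that are tight in $D^p[0,1]$, the random walk also decides convergence in $D^p[0,1]$. We make no assertion about that tightness.

Theorem 1 is a case of the next result.

**Theorem 2.** *Let $\{z_i\}$ be a strictly stationary sequence in $H$ that satisfies (2), with $E|z_1|^\delta<\infty$ for some $\delta>0$. Put $S_n=z_1+\dots+z_n$. Then there is a random walk $\{\tilde S_n\}$ with the same limit laws as $\{S_n\}$. Its steps can be taken to be Gaussian (possibly constant) or shifted compound Poisson.*

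Thus the classical theory of attraction and partial attraction applies to $\{S_n\}$ with the same subsequences, normings and centerings. We record the simplest consequence.

**Corollary.** *Assume (2). If $\int W_n^2\,d\mu$ is bounded in probability along some subsequence, then the whole sequence $W_n$ converges in law in $L^2(\mu)$ to a centered Gaussian element, possibly degenerate.*

In Theorem 2 the variance of the steps can be smaller than $\lim n^{-1}\operatorname{Var}S_n$, by Herrndorf's example [10]. The example of Giraudo and Volný [9] shows that the theorem does not extend to the paths $u\mapsto S_{[nu]}$ in the Skorokhod topology.

**Theorem 3.** *Let $\bar\alpha(n)>0$ be nonincreasing, with $\sum\bar\alpha(n)/n=\infty$. For each $p$ there is a strictly stationary, strongly mixing sequence in $E^p$, with uniform marginals and $\alpha(n)\le\bar\alpha(n)$, for which the conclusions of Theorem 1 and of the Corollary fail for every finite $\mu$ that charges $(0,1)^p$.*

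## 3. Proofs

The letters $C,c$ stand for positive constants that may change from line to line. We take $\delta\le1$. Lemmas 1–4 show that under (2) the truncated variance per unit time is asymptotically nondecreasing in the scale. Lemmas 5–7 use this to join the approximations at different scales into one infinitely divisible law.

### 3.1. Decoupling

Put $g_x(y)=\exp(-|y|^2/2x^2)$. Let $G$ be a standard Gaussian vector in the span of the first $d$ vectors of an orthonormal basis. Estimates involving $G$ are uniform in $d$, and we let $d\to\dim H$ without comment. Thus $Ee^{i\langle G/x,y\rangle}=g_x(y)$. The letter $\pi$ denotes an orthogonal projection in Sections 3.1–3.4.

Call a random vector $\Xi$ *admissible at scale $x$* if $E\langle\Xi,y\rangle^4\le3|y|^4/x^4$ for all $y$. Examples are $\pi G/x$ and constant vectors of length at most $1/x$. For $f:H\to\mathbb C$, let $\|f\|_x$ be the supremum of $E|f(\Xi)|$ over such $\Xi$. It is nonincreasing in $x$.

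If $f$ is a nonnegative mixture of functions $1-\cos\langle\cdot,y\rangle$ and $\langle\cdot,y\rangle^2$, Minkowski's inequality gives $Ef(G)^2\le C(Ef(G))^2$. The Paley–Zygmund inequality and Taylor's formula then yield

$$E(1-e^{-f(G)})\ge c\min\{Ef(G),1\},\qquad |E(1-e^{-f(G)})-Ef(G)|\le C(Ef(G))^2.\tag{4}$$

Let $\{z_i'\}$ be an independent copy of $\{z_i\}$, and put $\hat z_i=z_i-z_i'$. The mixing coefficients of $\{\hat z_i\}$ are at most $2\alpha(n)$ [2, Theorem 6.2]. With $U$ uniform on $(0,1)$ and independent of the rest, define

$$Z(t)=\int_0^{\theta t}\pi\hat z_{\lceil s+U\rceil}\,ds,\qquad t\in\mathbb R .$$

**All estimates in Sections 3.1 and 3.2 are uniform in $\theta>0$ and $\pi$.** The process $Z$ has stationary increments and the same law as $-Z$. The characteristic function $\varphi_u$ of $Z(u)$ takes values in $[0,1]$.

For $K\ge1$ put $m_K=\lceil e^{\delta K/8}\rceil$ and $\omega_K=\alpha(m_K)+K^{-2}$. By (2) and Cauchy's condensation test,

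$$K\omega_K\to0,\qquad \sum_{K\in\{2,4,8,\dots\}}K\omega_K<\infty.\tag{5}$$

Let $Z^+(u)=\sum_{m_K\le i\le\theta u}\pi\hat z_i$ for $u>0$. Then $|Z(u)-Z^+(u)|$ is bounded by a sum of at most $m_K+2$ of the $|\hat z_i|$, with nonrandom indices. Taking moments of order $\delta$ gives

$$E\min\{1,e^{-K/4}|Z(u)-Z^+(u)|\}\le Ce^{-\delta K/8}.\tag{6}$$

The same holds to the left of the origin.

We use the inequality of Dehling and Philipp [7, Lemma 2.2]. If bounded Hilbert space valued variables $A,A'$ are measurable for two $\sigma$-algebras with mixing coefficient $\alpha$, then
$$|E\langle A,A'\rangle-\langle EA,EA'\rangle|\le10\,\alpha\|A\|_\infty\|A'\|_\infty .$$

Call a functional of $Z$ *regular* if it is built from normed increments $(Z(t)-Z(s))/x$, $x\ge e^{K/2}$, by a bounded number of the following operations: applying a bounded Lipschitz map, multiplying, integrating a parameter against $du/u$, and regarding a function of $u$ as an element of $L^2(du/u)$. All bounds, Lipschitz constants and total masses are to be at most a fixed power of $K$. By (6), replacing $Z$ by $Z^+$ changes a regular functional of the future by $O(K^Ce^{-cK})$ in mean, and likewise for the past.

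Now let $A$ and $A'$ be regular functionals of the increments to the left and to the right of some time point. Suppose they are bounded on every path by $M\ge1$ and $M'\ge1$. It follows that

$$|E\langle A,A'\rangle-\langle EA,EA'\rangle|\le C\omega_KMM'.\tag{7}$$

Let $f_n$ be the characteristic function of $S_n$. The same removal of terms, with $K=4\log x$, gives for $x\ge3$

$$\|\varphi_{u+v}-\varphi_u\varphi_v\|_x+\|f_{n+n'}-f_nf_{n'}\|_x+\big\|\varphi_{n/\theta}-|f_n\circ\pi|^2\big\|_x\le C/\log x.\tag{8}$$

Put $I(u,x)=1-Eg_x(Z(u))=E[1-\varphi_u(G/x)]$.

**Lemma 1.** *For $x\ge3$:*

(a) *$I(u,x)\le I(v,x)+C/\log x$ if $u\le v$;*

(b) *$I(Ru,x)\ge c\min\{RI(u,x),1\}-CR/\log x$ if $R\ge1$;*

(c) *$|I(Ru,x)-RI(u,x)|\le C\{R^2I(u,x)^2+I(u,x)+(R+1)/\log x\}$ if $R>0$.*

*Proof.* Part (a) follows from (8) and $0\le\varphi\le1$, and it implies (c) for $R<1$. For $R\ge1$, (8) shows that $\varphi_{Ru}$ lies between $\varphi_u^{\lceil R\rceil}$ and $\varphi_u^{\lfloor R\rfloor}$, up to errors of norm $CR/\log x$. Put $f=R(1-\varphi_u)$. Both powers are at most $e^{-f/2}$, and both are within $C(1-\varphi_u)$ of $e^{-f}$. Now apply (4). ∎

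### 3.2. Monotonicity of the truncated variance

Fix a large $K$, and put $T=K^{1/20}$ and $\omega=\omega_K$. Define

$$|y|_T=\min(|y|,T),\qquad\gamma(y)=(|y|_T/T)^{80},\qquad\psi(y)=|y|_T^2-T^2\gamma(y)/40 .$$

The function $\psi$ is nondecreasing in $|y|$ and in $T$, and $\frac{39}{40}|y|_T^2\le\psi(y)\le|y|_T^2$. Put

$$Y(t,u)=u^{-1/2}(Z(t+u)-Z(t)),\qquad Y^+=Y(0,u),\qquad Y^-=Y(-u,u),$$

$$v(u)=E\psi(Y^+),\qquad\kappa(u)=E\gamma(Y^+).$$

For a function $h$, write $\bar h(u)=(\log2)^{-1}\int_u^{2u}h(s)\,ds/s$. As in [11], we begin by comparing the lengths $u$ and $2u$.

**Lemma 2.** *If $u\ge e^K$, $v(u)\le B$, and $K$ is large in terms of $B$, then*
$$v(2u)-v(u)\ge cT^2\kappa(u)-CT^2\omega .$$

*Proof.* Let $y''=(y+y')/\sqrt2$ and $y_T=y/\max(1,|y|/T)$. We claim that

$$D:=\psi(y'')-\tfrac12\psi(y)-\tfrac12\psi(y')-\langle y_T,y'_T\rangle\ge cT^2\{\gamma(y)+\gamma(y')\}-CT^2\sqrt{\gamma(y)\gamma(y')}.\tag{9}$$

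We may take $T=1$ and $|y'|\le|y|$. If $y$ and $y''$ lie in the unit ball, then $40D=\frac12\gamma(y)+\frac12\gamma(y')-\gamma(y'')$. Since $D$ is bounded, it follows that $|D|\le C\gamma(y)$ everywhere. This proves (9) when $|y'|_1\ge\lambda|y|_1$, for any fixed $\lambda>0$.

Let $|y'|_1<\lambda|y|_1$, with $\lambda$ small. If $|y|\le1$, then $|y''|\le0.8|y|$, and the identity gives $D\ge c\gamma(y)$. If $|y|>1$, then $|y''|\ge(1-\lambda)/\sqrt2$, so $D\ge(\frac12-2^{-40})/40-C\lambda\ge c$. This proves (9).

Take $y=Y^-$ and $y'=Y^+$. By (7) and symmetry,
$$v(2u)-v(u)\ge2cT^2\kappa(u)-CT^2\big(E\sqrt{\gamma(Y^+)}\big)^2-CT^2\omega .$$
Splitting at $|Y^+|=T^{1/2}$, we get
$$\big(E\sqrt{\gamma(Y^+)}\big)^2\le2T^{-40}+2P(|Y^+|>T^{1/2})\,\kappa(u)\le2\omega+4B\kappa(u)/T,$$
and the lemma follows. ∎

The factor $T^2$ makes these losses too large to add up under (2). We remove it by applying (7) to all scales at once, after discarding the time points near which the path is unusually volatile.

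**Lemma 3.** *Let $e^K\le u_0\le u_1\le e^{2K}$ and $v\le B$ on $[u_0,2u_1]$. If $K$ is large in terms of $B$, then*
$$\bar v(u_0)\le\bar v(u_1)+C_B(K\omega+K^{-1/10}).$$

*Proof.* Constants may now depend on $B$.

*Step 1: choice of the endpoints.* Integrating Lemma 2 against $du/u$ gives

$$\int_{u_0}^{u_1}\kappa(u)\frac{du}u\le C(T^{-2}+K\omega)\le C.\tag{10}$$

It also shows that $\bar v$ decreases by at most $CK^{-2/5}$ over an interval of logarithmic length at most $3K^{1/2}$. So we may assume $\log(u_1/u_0)\ge3K^{1/2}$, and we may move each endpoint inward by a logarithmic distance up to $K^{1/2}$. By (10), we can thereby arrange that

$$T^2\bar\kappa(u_0)+T^2\bar\kappa(u_1)\le CK^{-2/5}.\tag{11}$$

*Step 2: weights.* For $u_0\le u\le2u_1$ put
$$M^+(t,u)=\frac1K\int_u^{2u_1}|Y(t,s)|_T^2\frac{ds}s,\qquad M^-(t,u)=\frac1K\int_u^{2u_1}|Y(t-s,s)|_T^2\frac{ds}s,$$
$$\chi^\pm=\min\{1,(2B+3-M^\pm)_+\},\qquad\chi=\chi^-\chi^+ .$$
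Taking $M^\pm$ as the variable of integration shows that, on every path,

$$\int_{u_0}^{2u_1}\chi^\pm(0,u)\,|Y^\pm|_T^2\frac{du}u\le(2B+3)K.\tag{12}$$

Let $\Omega_K$ be the event that $M^+(0,u_0)$ or $M^-(0,u_0)$ exceeds $2B+1$. Both variables have mean at most $2B$. To bound their variances, let $s'\ge K^4s$. Then $|Y(0,s')|_T^2$ differs from $|(Z(s')-Z(s))/\sqrt{s'}|_T^2$ by at most $2T^2K^{-2}+T^2\gamma(Y(0,s))$. By (7), its covariance with $|Y(0,s)|_T^2$ is at most $CT^4(\omega+\kappa(s))$. For $s\le s'<K^4s$ we use the bound $T^4$. The past is treated in the same way. With (10) and Chebyshev's inequality,

$$P(\Omega_K)\le CT^4K^{-1}\log K.\tag{13}$$

*Step 3: shifting the weights.* Let $u\le u_1$, $u'\in\{u,2u\}$ and $|Y^-|\le2T$. We claim that

$$|\chi(-u,u')-\chi(0,u)|\le CT^2K^{-1}\mathbf 1_{\Omega_K}.\tag{14}$$

In the integrals for $M^\pm(-u,u')$ and $M^\pm(0,u)$, pair the intervals that have the same far endpoint. Their lengths are $s$ and $s+u$, with $s\ge u$, and their increments differ by at most $2T\sqrt u$. So the integrands, including the factors $1/s$ and $1/(s+u)$, differ by at most $CT^2u^{1/2}s^{-3/2}$. The unpaired ranges have bounded logarithmic length. Hence $|M^\pm(-u,u')-M^\pm(0,u)|\le CT^2/K$. Off $\Omega_K$ both weights therefore equal 1, and (14) follows.

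*Step 4: the weighted variance.* Let $\zeta(y)$ equal 1 for $|y|\le T$ and 0 for $|y|\ge1.1T$, and be linear in $|y|$ between. Put $Q(y)=|y|^2\zeta(y)$. With $y''$ as before,

$$\zeta(y)\zeta(y')Q(y'')\ge\tfrac12Q(y)+\tfrac12Q(y')+\langle\zeta(y)y,\zeta(y')y'\rangle-C\{|y|_T^2\gamma(y')+\gamma(y)|y'|_T^2\}.\tag{15}$$

With $|y''|^2$ in place of $Q(y'')$, this follows by expanding the square and using $1-\zeta\le\gamma$. The replacement changes the left side only if $|y|$ and $|y'|$ both lie in $[0.3T,1.1T]$, and then the last term absorbs the change.

Put $q(u)=E\chi(t,u)Q(Y(t,u))$, which does not depend on $t$. Write $q(2u)$ with $t=-u$, and insert the factor $\zeta(Y^-)\zeta(Y^+)\le1$. Apply (14), then (15), and then (14) again to the term $Q(Y^-)$. With $\chi^\pm=\chi^\pm(0,u)$, this gives

$$q(2u)-q(u)\ge E\chi^-\chi^+\Big[\langle\zeta(Y^-)Y^-,\zeta(Y^+)Y^+\rangle-C|Y^-|_T^2\gamma(Y^+)-C\gamma(Y^-)|Y^+|_T^2\Big]-\frac{CT^4}KP(\Omega_K).$$

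Integrate over $[u_0,u_1]$ against $du/u$. The three terms in brackets become inner products in $L^2(du/u)$ of a past functional with a future functional, taken from
$$\chi^\pm\zeta(Y^\pm)Y^\pm,\qquad T^{-1}\chi^\pm|Y^\pm|_T^2,\qquad T\chi^\pm\gamma(Y^\pm).$$
These are regular, and by (12) each has norm at most $CK^{1/2}$. So (7) replaces them by their means at a total cost of $CK\omega$. The first has mean zero by symmetry. The inner products of the other means are at most $C\int\kappa\,du/u$. By (10) and (13),
$$\bar q(u_0)\le\bar q(u_1)+C(K\omega+K^{-1/10}).$$
Finally $|q-v|\le CT^2(\kappa+P(\Omega_K))$, and (11) and (13) complete the proof. ∎

**Lemma 4.** *As $x\to\infty$, uniformly in $x'\ge x$, $\theta$ and $\pi$,*
$$I(x^2,x)\le I(x'^2,x')+CI(x'^2,x')^2+o(1).$$

*Proof.* We may assume that $I_0=I(x'^2,x')$ is below a small constant. Put
$$\Lambda(u,x)=RI(u,x)=ER\big(1-e^{-|Y(0,u)|^2/2R}\big),\qquad R=x^2/u.$$
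This is nondecreasing in $x$. If $(\log x')^{1/30}\le x'^2/u\le(\log x')^{1/2}$, Lemma 1(b) gives $\Lambda(u,x')\le CI_0+o(1)$. Lemma 1(c) then gives

$$\Lambda(u,x')\le I_1:=I_0+CI_0^2+o(1)\le1.\tag{16}$$

Put $u_0=x^2(\log x)^{-1/20}$. By Lemma 1(c), it suffices to find $u\in[u_0,2u_0]$ with $\Lambda(u,x)\le I_1+o(1)$. If $x'^2\le x^2(\log x)^{1/4}$, then $u=u_0$ will do, by (16).

Otherwise put $u_1=x'^2(\log x')^{-1/5}$, so that $u_1/u_0\to\infty$. Let $v^*(u)$ and $V(u)$ denote $v(u)$ and $\bar v(u)$, computed with the power of two $K$ for which $K\le\log u<2K$.

For $u\in[u_1/6,2u_1]$ we have $T^2=o(x'^2/u)$. So (16) shows that $v^*$ on this interval, and $V$ on $[u_1/6,u_1]$, are at most $2I_1+o(1)\le3$. For $u\in[u_0,2u_0]$ we have $x^2/u=o(T^2)$, so $2\Lambda(u,x)\le(1+o(1))v(u)$. It remains to prove that $V(u_0)\le V(u_1)+o(1)$.

Averaging the identity $Z(u)=Z(s)-(Z(s)-Z(u))$ over $s\in[4u,8u]$ gives, with an absolute constant $C_0$,
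$$v^*(u)\le C_0\max\{V(3u),V(6u)\}.$$
Suppose that $V\le4$ on $[3t,u_1]$, where $t\ge u_0$. Then $v^*\le B:=4C_0+3$ on $[t,2u_1]$. For $s\in[t,u_1]$, cut $[s,u_1]$ at the points $e^K$, with $K$ a power of two, and apply Lemma 3 to each piece. Since $\psi$ increases with $K$, the estimates combine to give
$$V(s)\le V(u_1)+C_B\sum_{K=2^j>\frac12\log u_0}(K\omega_K+K^{-1/10}).$$
By (5) the sum is $o(1)$. In particular $V\le4$ on $[t,u_1]$. Downward induction, starting from $[u_1/6,u_1]$, therefore reaches $u_0$. ∎

### 3.3. The approximation at one scale

From now on $\theta=1$. We write $I_\pi$ to show the projection, and $I$ when it is the identity.

Suppose first that $\{Z(u):u>0\}$ is bounded in probability. Then $S_n-c(n)$ is bounded in probability for suitable $c(n)\in H$, and $c(n+n')-c(n)-c(n')$ is bounded. By Hyers' doubling argument, $b=\lim2^{-k}c(2^k)$ exists and $c(n)-nb$ is bounded. So Theorem 2 holds with $\tilde S_n=nb$.

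We exclude this case. By Lemma 1(a), $\liminf_{u\to\infty}I(u,x)$ then has a positive lower bound independent of $x$. Hence we can choose $\eta_l\downarrow0$, slowly enough, and numbers $x_l$, such that for large $l$
$$I(2^l,x_l)=\eta_l,\qquad\eta_l^2\log x_l\ge1,\qquad\eta_{l+1}/\eta_l\to1 .$$
Put $N_l=2^l/\eta_l$ and $w_l=x_l^2/N_l$. Informally, the sums spread over a distance $x_l$ in time $N_l$. Note that $N_{l+1}/N_l\to2$.

Let $c_l$ maximize $c\mapsto Eg_{x_l}(S_{2^l}-c)$. A maximizer exists, since this function is weakly sequentially upper semicontinuous and vanishes at infinity. For $Y_l=S_{2^l}-c_l$, (8) and the first order condition give

$$E(1-g_{x_l}(Y_l))\le2\eta_l,\qquad EY_lg_{x_l}(Y_l)=0.\tag{17}$$

Let $\nu_l$ be $2^{-l}$ times the law of $Y_l$, and put
$$\beta_l=2^{-l}c_l,\qquad\Psi_l(\xi)=i\langle\xi,\beta_l\rangle+\int(e^{i\langle\xi,y\rangle}-1)\,\nu_l(dy),$$
$$J_\pi(l,x)=2x^2\int(1-g_x(\pi y))\,\nu_l(dy)=-2x^2E\operatorname{Re}\Psi_l(\pi G/x).$$
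We write $J$ when $\pi$ is the identity. The function $J_\pi(l,\cdot)$ is nondecreasing.

**Lemma 5.** *Fix $\rho\ge1$. As $k\to\infty$, uniformly in $l\ge k$ and $\pi$:*

(a) *$x_{k+1}>x_k$ and $N_k\|\Psi_{k+1}-\Psi_k\|_{x_{k+1}/\rho}\to0$; also $J(k,x_k)\sim w_k$ and $J(k,x_{k+1})\sim w_{k+1}$;*

(b) *$w_k\le(1+o(1))w_l$; and $J_\pi(k,x_k)\le J_\pi(l,x_l/\rho)+o(w_l)$ if $x_k\le x_l/\rho$;*

(c) *$\max_{n\le N_k}\|f_n-e^{n\Psi_k}\|_{x_k/\rho}\to0$.*

*Proof.* (a) Put $h_k(\xi)=Ee^{i\langle\xi,Y_k\rangle}-1$. By (17),
$$|h_k(\xi)|\le E\big[\tfrac12\langle\xi,Y_k\rangle^2g_{x_k}(Y_k)+2(1-g_{x_k}(Y_k))\big].$$
Minkowski's inequality then gives

$$E|h_k(\Xi)|^2=O(\eta_k^2)\quad\text{for }\Xi\text{ admissible at scale }x_k/\rho.\tag{18}$$

By (8) and (18), for $x\ge x_k/\rho$,

$$I_\pi(2^k,x)=2^kx^{-2}J_\pi(k,x)+O(\eta_k^2).\tag{19}$$

So $J(k,x_k)\sim w_k$. Similarly $I(2^{k+1},x_k)=2\eta_k+O(\eta_k^2)$, whence $x_{k+1}>x_k$.

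With $d_k=c_{k+1}-2c_k$, (8) gives
$$\|e^{i\langle\cdot,d_k\rangle}(1+h_{k+1})-(1+h_k)^2\|_{x_{k+1}/\rho}=O(\eta_k^2).$$
Testing on constant vectors shows that $|d_k|=O(\eta_kx_{k+1})$. Expanding, we find that $i\langle\cdot,d_k\rangle+h_{k+1}-2h_k$ has norm $O(\eta_k^2)$. This function is $2^{k+1}(\Psi_{k+1}-\Psi_k)$. The relation for $J(k,x_{k+1})$ follows on evaluating at $G/x_{k+1}$.

(b) Fix a small $\tau>0$, and put $\vartheta=\tau/\max(w_k,w_l)$. Let $(i,x)$ be $(k,x_k)$ or $(l,x_l/\rho)$. Then $\vartheta J_\pi(i,x)\le2\tau$. Lemma 1(c) with $u=2^i$, together with (19), gives
$$I_\pi(\vartheta x^2,x)=\vartheta J_\pi(i,x)+O(\tau^2)+o(1).$$
Lemma 4, applied with $\theta=\vartheta$, now yields
$$\vartheta J_\pi(k,x_k)\le\vartheta J_\pi(l,x_l/\rho)+C\tau^2+o(1).$$
Divide by $\vartheta$, and let $k\to\infty$ and then $\tau\to0$. The case of the identity projection and $\rho=1$ gives the first assertion, and the second follows.

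(c) By Lemma 1(a), there are $c(r)$, $0\le r<2^k$, such that $(S_r-c(r))/x_k\to0$ in probability, uniformly in $r$. Put $e(r)=c(r)-r\beta_k$. Splitting $S_{2r}$ at $r$, and at $2^k$ if $2r\ge2^k$, gives
$$2e(r)=e(2r\bmod2^k)+o(x_k).$$
Taking maxima, we get $\max|e(r)|=o(x_k)$. Hence $\|f_r-e^{r\Psi_k}\|_{x_k/\rho}\to0$ uniformly in $r$.

Also $\|f_{2^k}-e^{2^k\Psi_k}\|_{x_k/\rho}=O(\eta_k^2)$ by (18). A sum of $n\le N_k$ terms consists of at most $1/\eta_k$ blocks of length $2^k$ and one remainder. So (8) completes the proof. ∎

By (b), $x_l^3/N_l=w_l^{3/2}N_l^{1/2}$ eventually grows by a factor of at least $1.3$ at each step.

### 3.4. Joining the scales

An *exponent* is a function
$$\Theta(\xi)=i\langle\xi,\beta\rangle-\tfrac12\langle A\xi,\xi\rangle+\int\big(e^{i\langle\xi,y\rangle}-1-i\langle\xi,y\rangle+\tfrac12\langle\xi,y\rangle^2\big)\,\nu(dy),$$
where $A$ is self-adjoint with finite trace norm $|A|_1$, and $\nu$ is a finite signed measure with a finite third moment. We write $\beta=\beta[\Theta]$ and $A=A[\Theta]$. For the compound Poisson exponent $\int(e^{i\langle\xi,y\rangle}-1)\,d\nu$, these are $\int y\,d\nu$ and $\int y\otimes y\,d\nu$.

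A sequence of exponents indexed by $l$ is *tame* if $\int|y|^3d|\nu|=O(x_l^3/N_l)$. It is *negligible* if $N_l\|\cdot\|_{x_l/\rho}\to0$ for every $\rho\ge1$. Both properties persist when $l$ is replaced by $l+1$ in $x_l$ and $N_l$.

**Lemma 6.** *Let $\{\Theta_l\}$ be tame. If it is negligible, then*

$$|\beta[\Theta_l]|=o(x_l/N_l),\qquad|A[\Theta_l]|_1=o(w_l).\tag{20}$$

*Conversely, if (20) holds and $\{\Theta_l-\Theta_{l-1}\}$ is negligible, then $\{\Theta_l\}$ is negligible.*

*Proof.* The integral term has $\|\cdot\|_x$-norm at most $Cx^{-3}\int|y|^3d|\nu|$. Evaluate $\operatorname{Im}\Theta_l$ at constant vectors of length $1/(Rx_l)$. Evaluate $\operatorname{Re}\Theta_l$ at $\pi G/(Rx_l)$, where $\pi$ is the positive or the negative spectral projection of $A[\Theta_l]$. This gives
$$\frac{N_l|\beta[\Theta_l]|}{Rx_l}+\frac{|A[\Theta_l]|_1}{R^2w_l}\le o(1)+\frac C{R^3}.$$
Letting $R\to\infty$ proves (20). The argument also applies along subsequences.

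For the converse, fix $r$. Then $\Theta_l-\Theta_{l-r}$ is negligible, and by (20) so is the polynomial part of $\Theta_{l-r}$. The integral part of $\Theta_{l-r}$ has $\|\cdot\|_{x_l/\rho}$-norm at most $C\rho^3(1.3)^{-r}/N_l$. Let $r\to\infty$. ∎

We now separate the jumps below the scale $x_l$ from those between $x_l$ and $x_{l+1}$. Put
$$\Theta_l(\xi)=i\langle\xi,\beta_l\rangle+\int(e^{i\langle\xi,y\rangle}-1)g_{x_l}\,d\nu_l,\qquad\Pi_l(\xi)=\int(e^{i\langle\xi,y\rangle}-1)(g_{x_{l+1}}-g_{x_l})\,d\nu_l,$$
$$A_l=A[\Theta_l],\qquad D_l=\Theta_l-\Theta_{l-1}-\Pi_{l-1}.$$
By (17), $\beta[\Theta_l]=\beta_l$, the sequences $\Theta_l$, $\Pi_{l-1}$ and $D_l$ are tame, and $\Pi_l$ is compound Poisson with mass at most $2/N_l$. Moreover
$$D_l(\xi)=E[(\Psi_l-\Psi_{l-1})(\xi+G/x_l)-(\Psi_l-\Psi_{l-1})(G/x_l)].$$
So $D_l$ is negligible by Lemma 5(a), and it satisfies (20).

Comparing integrands gives
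$$\operatorname{tr}\pi A_k\le J_\pi(k,x_k),\qquad J_\pi(l,x_l/\rho)\le\operatorname{tr}\pi A_l+\rho^{-2}J(l,x_l).$$
If $x_k\le x_l/\rho$, Lemma 5(b) therefore gives $\operatorname{tr}(A_k-A_l)_+\le(\rho^{-2}+o(1))w_l$. For the other $l\ge k$, the difference $l-k$ is bounded in terms of $\rho$. Then $A_l-A_k$ is a sum of positive operators $A[\Pi_i]$, up to $o(w_l)$. Since $\rho$ is arbitrary, there are $\varepsilon_k\downarrow0$ such that for all $l\ge k$

$$|\beta[D_l]|\le\varepsilon_k^3x_l/N_l,\qquad|A[D_l]|_1\le\varepsilon_k^3w_l,\qquad\operatorname{tr}(A_k-A_l)_+\le\varepsilon_k^3w_l.\tag{21}$$

Next consider *flat stretches*, that is, intervals $[k,l]$ with $k\to\infty$ and $\max_{k\le i\le l}|w_i/w_k-1|\to0$. For $k\le i<l$ we have $r:=x_{i+1}^2/x_i^2\to2$. With $s=|y|^2/2x_i^2$, Lemma 5(a) gives
$$2x_i^2\int\{r(1-e^{-s/r})-(1-e^{-s})\}\,d\nu_i=J(i,x_{i+1})-J(i,x_i)=o(w_i).$$
Hence $\int\min(s,1)^2d\nu_i=o(1/N_i)$, while $\int\min(s,1)\,d\nu_i=O(1/N_i)$. It follows that $\operatorname{tr}A_i\sim w_i$. Also
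$$\|\Pi_i\|_{x_i/\rho}\le C\rho\int\min(s,1)^{3/2}d\nu_i,$$
so these $\Pi_i$ are tame and negligible. Now use Lemma 6, (21), and the identity $|A_l-A_k|_1=\operatorname{tr}(A_l-A_k)+2\operatorname{tr}(A_k-A_l)_+$. On flat stretches we obtain

$$\frac{x_{i+1}}{N_{i+1}}\le0.8\,\frac{x_i}{N_i}\quad(k\le i<l),\qquad|\beta_l-\beta_k|=o(x_k/N_k),\qquad|A_l-A_k|_1=o(w_k).\tag{22}$$

**Lemma 7.** *There are a Gaussian or shifted compound Poisson law with characteristic function $e^\Psi$, and exponents $\Psi^{(m)}$ of infinitely divisible laws, such that:*

(a) *$\Psi^{(m)}-\Theta_m$ is negligible;*

(b) *$\Psi^{(m+1)}-\Psi^{(m)}-\Pi_m$ is negligible, as a sequence indexed by $m$;*

(c) *$\Psi-\Psi^{(m)}$ is compound Poisson with mass $O(1/N_m)$.*

*Proof.* By Lemma 5(b), $w_l$ converges to a limit in $(0,\infty]$.

If the limit is finite, (22) shows that $\beta_l\to\beta$ and $A_l\to A$, with $|\beta-\beta_l|=o(x_l/N_l)$ and $|A-A_l|_1=o(w_l)$. Take
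$$\Psi^{(m)}(\xi)=\Psi(\xi)=i\langle\xi,\beta\rangle-\tfrac12\langle A\xi,\xi\rangle .$$
The sequence $\Pi_m$ is negligible, so (b) holds, and (a) follows from Lemma 6. Part (c) is trivial.

Suppose now that $w_l\to\infty$. Take $k_0$ large. Given $k_j$, put $\lambda_j=\varepsilon_{k_j}$, and let $k_{j+1}$ be the first $k>k_j$ with $w_k\ge(1+\lambda_j)w_{k_j}$. Put
$$l_j=k_{j+1}-1,\qquad k_j'=\min\{l_j,\ k_j+\lceil1/\lambda_j\rceil\}.$$
The intervals $[k_j,l_j]$ are flat stretches. We *discard* the $\Pi_l$ with $k_j'\le l<l_j$ and *retain* the others. What is lost at stage $j$ is
$$\Delta_j=\sum_{k_j\le l\le k_j'}D_l+\Theta_{l_j}-\Theta_{k_j'} .$$
By (21) and (22),
$$|\beta[\Delta_j]|\le C(\lambda_j^3+0.8^{1/\lambda_j})\,x_{k_j}/N_{k_j}.$$

We replace $\Delta_j$ by a compound Poisson exponent $\Gamma_j$ whose measure lies on the sphere of radius $x_{k_j}$. This measure has two parts. One is a symmetric measure with second moment operator $(A_{l_j}-A_{k_j'})_+$, carried by the eigendirections of that operator. The other is an atom with first moment $\beta[\Delta_j]$. By (22) the total mass is $o(1/N_{k_j})$. By (21),

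$$\beta[\Gamma_j-\Delta_j]=0,\qquad|A[\Gamma_j-\Delta_j]|_1\le C\lambda_j^2w_{k_j}\le C\lambda_j(w_{k_{j+1}}-w_{k_j}).\tag{23}$$

Define
$$\Psi^{(m)}=\Theta_{k_0-1}+\Pi_{k_0-1}+\sum_{\substack{k_0\le l<m\\ l\text{ retained}}}\Pi_l+\sum_{k_j<m}\Gamma_j,\qquad\Psi=\lim_m\Psi^{(m)} .$$
The mass added at index $l$ is $O(1/N_l)$. So $e^\Psi$ is shifted compound Poisson, and (c) holds. Part (b) holds because the $\Gamma_j$ and the discarded $\Pi_l$ are negligible.

The sequence $\Psi^{(m)}-\Theta_m$ is tame, by the geometric growth of $x_l^3/N_l$. Its increments are negligible by (b). For (a) it therefore remains to check (20). Telescoping gives
$$\Psi^{(k_j)}-\Theta_{k_j}=\sum_{i<j}(\Gamma_i-\Delta_i)-D_{k_j},$$
and, for $k_j<m\le l_j$,
$$\Psi^{(m)}-\Theta_m=\sum_{i\le j}(\Gamma_i-\Delta_i)+\sum_{m<l\le k_j'}D_l+\Theta_{l_j}-\Theta_{\max(m,k_j')} .$$
By (23), the sums over $i$ have $\beta=0$. They have $|A|_1=o(w_{k_j})$, because $\lambda_i\to0$ and $w_{k_j}\to\infty$. The other terms satisfy (20), by (21) and (22). ∎

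### 3.5. Proofs of the theorems

*Proof of Theorem 2.* Let $\tilde S_n$ be the random walk with characteristic function $e^{n\Psi}$. We have $|\Psi_m-\Theta_m|\le4/N_m$. So Lemmas 5(c) and 7 give, for each fixed $\rho$ and uniformly in $n\le N_m$,

$$\|f_n-e^{n\Psi}\|_{x_m/\rho}\le Cn/N_m+o(1)\qquad(m\to\infty),\tag{24}$$

where $C$ does not depend on $\rho$.

Suppose that one of the sequences (3) is bounded in probability. Fix $R\ge1$, write $n=n_j$, and let $m=m_j$ be the least index with $N_m\ge Rn$. Then $N_m\le3Rn$ for large $j$. We claim that $x_m=O(a_j)$.

If not, then along a subsequence the symmetrization of $S_n/x_m$, or that of $\tilde S_n/x_m$, tends to zero in probability. The first is impossible, because Lemma 1(b) gives $I(n,x_m)\ge c/R-o(1)$. For the second, Lemmas 7 and 5(a) give
$$-E\operatorname{Re}\Psi(G/x_m)\ge\int(1-g_{x_m})g_{x_{m+1}}\,d\nu_m-\frac{o(1)}{N_m}\ge\int(g_{x_{m+1}}-g_{x_m})\,d\nu_m-\frac{o(1)}{N_m}=\frac{1+o(1)}{4N_m}.$$
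By (4), $1-E|e^{n\Psi(G/x_m)}|^2\ge c/R$, so the second is impossible too. This proves the claim.

Apply (24) and let $R\to\infty$. For every $x>0$, the characteristic functions of the two sequences (3) then differ by $o(1)$ in the norm $\|\cdot\|_x$. Hence their difference tends to zero pointwise, and the expectations of $g_x\circ\pi$ differ by $o(1)$, uniformly in $\pi$.

Now a sequence $U_j$ in $H$ is bounded in probability if and only if
$$\lim_{x\to\infty}\liminf_jEg_x(U_j)=1 .$$
It converges to a given law if and only if its characteristic functions converge to that of the law and
$$\lim_{d\to\infty}\liminf_jEg_1(\pi_dU_j)=1,$$
where $\pi_d$ removes the first $d$ coordinates. Both properties therefore pass from either sequence in (3) to the other. ∎

*Proof of Theorem 1 and the Corollary.* Apply Theorem 2 to the bounded elements $z_i=\mathbf 1\{\mathbf X_i\le\cdot\}-F$ of $L^2(\mu)$. This gives Theorem 1.

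Under the hypothesis of the Corollary, $\tilde S_n/\sqrt n$ is bounded in probability along a subsequence. Let $Y$ be a symmetrized step of the walk. By (4), $nE(1-g_{R\sqrt n}(Y))$ is bounded along that subsequence when $R$ is large. Fatou's lemma gives $E|Y|^2<\infty$. So the steps are square integrable, and they are centered by the law of large numbers. The central limit theorem in Hilbert space applies to $\tilde S_n/\sqrt n$, and hence to $W_n$. ∎

*Proof of Theorem 3.* We use the familiar device of a Gaussian sequence whose spectral density oscillates slowly at the origin. Here $\pi$ is the usual constant. Replacing $\bar\alpha(n)$ by $\min\{\bar\alpha(n),1/\log(n+2)\}$ keeps the series divergent, so we may assume $\bar\alpha(n)\to0$.

Since $\sum\bar\alpha(2^k)=\infty$, there are real numbers $t_k$ with $|t_k|\le\bar\alpha(2^k)/4\pi$ such that $s_l=1+\sum_{1\le k\le l}t_k$ stays in $[\frac12,1]$ and does not converge. Put
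$$f(\lambda)=1+\sum_{k\ge1}t_k\Big|2^{-k}\sum_{0\le j<2^k}e^{ij\lambda}\Big|^2 .$$
The squared moduli equal $\prod_{0\le i<k}\cos^2(2^{i-1}\lambda)$, and so they decrease in $k$. Summation by parts gives $\frac12\le f\le1$.

Let $\{\zeta_i\}$ be the centered stationary Gaussian sequence with spectral density $f/2\pi$. For $j\ge1$ its covariances satisfy
$$r(j)=\sum_kt_k2^{-k}(1-j2^{-k})_+,\qquad|r(j)|\le\frac{\bar\alpha(j)}{2\pi j}.$$
By Hilbert's inequality and $f\ge\frac12$, linear combinations of $\{\zeta_i,\,i\le0\}$ and of $\{\zeta_i,\,i\ge n\}$ have correlation at most $\bar\alpha(n)$. For a Gaussian sequence this also bounds the correlations of all square integrable functions [14]. Hence $\alpha(n)\le\bar\alpha(n)$. Summing the covariances gives

$$2^{-l}\operatorname{Var}(\zeta_1+\dots+\zeta_{2^l})=s_l+O\Big(\sum_k|t_k|2^{-|k-l|}\Big)=s_l+o(1).\tag{25}$$

Let every coordinate of $\mathbf X_i$ equal $\Phi(\zeta_i)$, where $\Phi$ is the distribution function of $\zeta_0$. For a bounded centered function $h$, expand $n^{-1/2}\sum_{i\le n}h(\zeta_i)$ in orthonormal Hermite polynomials, with coefficients $h_d$. The term of degree $d$ has variance
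$$h_d^2\sum_{|j|<n}(1-|j|/n)\,(r(j)/r(0))^d .$$
This is at most $Ch_d^2$, and it converges for $d\ge2$, since $f$ is bounded and $\sum r(j)^2<\infty$. Thus $\sup_{n,\mathbf t}EW_n(\mathbf t)^2<\infty$. By hypercontractivity in each degree, the squares of the normed sums are also uniformly integrable.

The functional $\int W_n\,d\mu$ is such a sum, with $h$ monotone and not constant, so $h_1\ne0$. By (25) its variance does not converge. By uniform integrability, its law does not converge either. So $W_n$ is bounded in probability in $L^2(\mu)$ but has no limit in law. The conclusion of the Corollary fails, and so does that of Theorem 1, from which it was deduced. ∎
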